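# The best rate of convergence of all trial points in convex minimization in a fixed dimension

Claude

*Autonomous unpublished manuscript*

We study how fast the errors at all points evaluated by a first-order method can tend to zero. The functions are convex on $R^n$, have a minimizer in the unit ball, and are 1-Lipschitz ($q=1$) or have a 1-Lipschitz gradient ($q=2$). The dimension is fixed and only evaluations are counted. For $n\le 2$ linear convergence is attainable. For $n=3$ the best rate is $k^{-2q}$. For $n\ge4$ a rate $\rho_k^q$, where $\rho_k$ is a finite product of powers of $k$ and its iterated logarithms, is attainable if and only if $\sum\rho_k=\infty$. The algorithms are deterministic. Given an excluded rate and a randomized method, there is one function on which the method almost surely misses that rate. For $q=1$ an exact penalty function extends the results to constrained problems with a known Slater point.

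## 1. Introduction

We consider the problem

$$\text{minimize } f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is convex and attains its least value $f^*$ at a point $x^*$ of the unit ball. We write $f\in\mathcal F_1$ if $f$ is 1-Lipschitz, and $f\in\mathcal F_2$ if it has a 1-Lipschitz gradient. The index $q\in\{1,2\}$ always refers to these classes. After scaling, $\mathcal F_1$ contains the exact penalty functions $f+cF_+$ of Lipschitz convex problems

$$\text{minimize } f(x),\quad\text{subject to}\quad F(x)\le0. \tag{2}$$

A method chooses *trial points* $x^1,x^2,\dots$ and learns $f(x^k)$ and one subgradient $g^k\in\partial f(x^k)$ at each of them. Every point of evaluation is a trial point, including those of a line search. A method that stops is regarded as repeating its answer. Arithmetic work is not counted, and constants may depend on $n$. We ask for which positive sequences $\{\rho_k\}$ a method can guarantee

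$$f(x^k)-f^*=O(\rho_k^q). \tag{3}$$

This is the usual question about convergence for methods whose iterates are their trial points. It is also the relevant question whenever each evaluation is an action whose cost has to be borne.

Pham [17] solved (2) by combining an exact penalty function, in the manner of Kiwiel [11], with Shor's space dilation [18] and the line searches of Wolfe [20] and Mifflin [13]. The theorem in [17] shows that the accumulation points of the main iterates are solutions, and gives no rate. The ellipsoid method, which also rests on space dilation, converges linearly, and so does the method of centres of gravity [14]. These two estimates, however, concern only the best value found so far.

The rates known for all trial points are much slower. Nesterov and Shikhman [16] obtained $O(k^{-1/2})$ for Lipschitz functions. On $\mathcal F_2$ the accelerated gradient method [15] gives $O(k^{-2})$, by (4) below, since its trial points lie within $O(1/k)$ of its main iterates. Cutting-plane algorithms with bounded regret [4], [7] keep the sum of the errors bounded on $\mathcal F_1$, but this does not say when the large errors occur. Other requirements on every trial point have been studied for bandit problems [12] and in safe optimization [9], [19]. The classical polynomial lower bounds [8], [14] need a dimension that grows with $k$. We know of no earlier result that excludes linear convergence in (3) for fixed $n$.

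We prove the following, for both $q=1$ and $q=2$. Here $\ln_m$ is the $m$ times iterated logarithm.

| Dimension | (3) is attainable for | (3) is impossible if |
|---|---|---|
| $n\le2$ | $\rho_k=\lambda^k$, for some $\lambda<1$ | |
| $n=3$ | $\rho_k=k^{-2}$ | $\rho_k=o(k^{-2})$ |
| $n\ge4$ | $\rho_k=1/(k\ln k\cdots\ln_mk)$, for every $m$ | $\sum\rho_k<\infty$ |

"Attainable" means that a deterministic method satisfies (3) with one constant for the whole class. "Impossible" means that for every method, even a randomized one, there is a function of the class on which (3) almost surely fails for every constant.

Thus, from dimension three on, no method makes all its trial points converge linearly on every function of the class. The exponent 2 of the accelerated gradient method is best possible for all trial points already in $R^4$. The divergence of a series, familiar as a step size condition for the subgradient method, turns out to restrict every method when $n\ge4$.

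Several tools are borrowed. Serious and null steps come from [13], [20]. Centres of gravity of enlarged localization sets are used in [4], and paths of centres of bounded length in [1]. The rounding by shallow cuts is standard [5], and the exponent in the approximation of convex bodies goes back to Dudley [3]. Raising a function near its minimizers is the device of Nemirovsky and Yudin [14], and smoothing hard examples by infimal convolution follows [8].

Section 2 describes two algorithms and Section 3 proves their rates. Section 4 constructs the example that gives the last column of the table.

We write $B(x,r)$ for the closed Euclidean ball, $B=B(0,1)$, and $E(x)=(f(x)-f^*)^{1/q}$. For $f\in\mathcal F_q$,

$$|E(x)-E(y)|\le|x-y|. \tag{4}$$

For $q=2$ this follows from $|\nabla f|^2\le2(f-f^*)$. If $E(x^k)>r$, then $f<f(x^k)$ on $B(x^*,r)$, so

$$E(x^k)>r\quad\text{implies}\quad\langle g^k,x^*-x^k\rangle<-r|g^k|. \tag{5}$$

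We use two facts about a bounded convex set $K\subset R^n$ with nonempty interior. By Grünbaum's theorem [6], a convex subset of $K$ whose interior misses the centre of gravity of $K$ has volume at most $(1-e^{-1})\operatorname{vol}K$. By John's theorem [10], if $K$ is closed, it contains an ellipsoid whose $n$-fold enlargement about its centre contains $K$.

## 2. Algorithms

If $g^k=0$, both algorithms repeat the minimizer $x^k$ for ever. We disregard this case below.

### Algorithm 1 (any dimension)

The algorithm is given a sequence satisfying

$$k^{-2}\le\rho_k\le k^{-1},\qquad \liminf_{k\to\infty}\sum_{k<j\le\exp(k^\gamma)}\rho_j>0\quad\text{for every }\gamma>0. \tag{6}$$

In particular $\sum\rho_k=\infty$. Choose $\theta\in(0,1/2]$ so small that $M=3n\ln(2/\theta)$ satisfies $M\theta\le1/2$, and put

$$\nu=1+\log_2M,\qquad\Lambda=4+8M+12n.$$

Choose $\alpha>0$ such that the lower limit in (6) for $\gamma=1/(2\nu)$ exceeds $2\alpha$. Let $k_i$ be the least $k\ge0$ with $\rho_1+\dots+\rho_k\ge i\alpha$. The step lengths are $h_k=2\Lambda\rho_k/\alpha$.

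Stage $i=0,1,\dots$ produces the points $x^k$ with $k_i<k\le k_{i+1}$. It maintains a point $a$ and a convex set $W$, which are shared by the procedures below.

STEP 0. Let $a$ be the best trial point so far, or $0$ if there is none. Set $W=R^n$ and

$$r=\frac1{2k_{i+2}^2},\quad L=\ln\frac2r,\quad s=\lceil\log_2L\rceil,\quad D_j=\theta^j\ \ (0\le j\le s),\quad D_{s+1}=r\theta^s.$$

STEP 1. Call Clear$(0,0)$. Interrupt it if it asks for a trial point with index above $k_{i+1}$.

STEP 2. Fill the remaining places of the stage with the best trial point so far.

*Procedure* Clear$(z,j)$. If $j=s+1$, perform the line search with target $z$. Otherwise, as long as $W\cap B(z,D_j)\neq\emptyset$, find the centre of gravity $p$ of

$$\big(W\cap B(z,D_j)\big)+D_{j+1}B \tag{7}$$

and call Clear$(p,j+1)$.

*Line search with target $z$.* Let $k$ be the next unused index.

(a) If $|z-a|\le h_k$, set $x^k=z$. Otherwise set $x^k=a+h_k(z-a)/|z-a|$.

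(b) If $\langle g^k,z-x^k\rangle<0$, set $a=x^k$, increase $k$ and go to (a). This is a *serious step*.

(c) Otherwise intersect $W$ with $\{y:\langle g^k,y-x^k\rangle<-r|g^k|\}$ and end the search. This is a *null step*.

### Algorithm 2 ($n\le3$)

Put $\varepsilon_i=4\cdot2^{-2^i}$ if $n\le2$, and $\varepsilon_i=2\cdot4^{-i}$ if $n=3$. Let $G_0=B$. Stage $i=0,1,\dots$ turns a compact convex set $G_i\subset B$ into $G_{i+1}$.

STEP 0. Set $r=\varepsilon_{i+1}/4$ and $A=A'=G_i+\varepsilon_iB$.

STEP 1. As long as $\operatorname{vol}A'>\operatorname{vol}B(0,r/(2n))$, take the centre of gravity of $A'$ as the next trial point $x^k$, and intersect $A'$ with $\{y:\langle g^k,y-x^k\rangle\le0\}$. Let $\bar f$ be the least value found.

STEP 2. Choose a hyperplane $H$ such that every point of $A'$ is within $r/2$ of $H$. It exists by John's theorem. Define

$$T=\{x\in H\cap A: f(x)\le\bar f+r^q\}.$$

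STEP 3. By the procedure of Lemma 2 below, find a compact convex set $Q$ with $Q\subset T\subset Q+rB$. Set $G_{i+1}=(Q+2rB)\cap B$.

Step 3 has access to $T$ through *tests*. A test of $x\in H$ either confirms that $x\in T$, or returns a halfspace of $H$ that contains $T$ and has $x$ on its boundary. If $x\notin A$, the test needs no evaluation, because $A$ is known. If $x\in A$, we use $x$ as a trial point. When its value exceeds $\bar f+r^q$, the subgradient $g$ satisfies $\langle g,y-x\rangle<0$ on $T$. This supplies the halfspace, since $T$ will be seen to be nonempty.

## 3. Convergence of the algorithms

The first lemma shows that accuracy $r$ costs a power of $\ln(1/r)$ in null steps, while the distance travelled by $a$ is bounded independently of $r$.

LEMMA 1. *Suppose that $a\in4B$ and that* Clear$(0,0)$ *is not interrupted. Then it terminates, and*

i) *every trial point $x^k$ lies in $4B$, within $h_k$ of a point whose value is at most that of the initial $a$;*

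ii) *there are at most $3nML^\nu$ null steps;*

iii) *the sum of $h_k$ over the serious steps is at most $\Lambda$;*

iv) *some trial point satisfies $E(x^k)\le r$.*

Proof. In a serious step $x^k\ne z$, so $|z-a|$ decreases by exactly $h_k$. Since $\sum h_k=\infty$, every line search ends. In such a step $a-x^k$ is a negative multiple of $z-x^k$. Hence $\langle g^k,a-x^k\rangle>0$ and $f(x^k)<f(a)$.

After the null step, every $y\in W$ satisfies

$$\langle g^k,y-z\rangle\le\langle g^k,y-x^k\rangle<-r|g^k|,$$

so $W$ misses $B(z,r)\supset B(z,D_{s+1})$.

We show by downward induction on $j$ that Clear$(z,j)$ terminates with $W\cap B(z,D_j)=\emptyset$. The case $j=s+1$ has just been treated. Let $j\le s$. After a call Clear$(p,j+1)$, the set (7) no longer contains $p$, so its volume has been multiplied by at most $1-e^{-1}$. While nonempty, this set contains a ball of radius $D_{j+1}$ and lies in $B(z,2D_j)$. Since $D_j\ge2D_{j+1}$, the number of calls is at most

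$$1+2.2\,n\ln(2D_j/D_{j+1})\le3n\ln(2D_j/D_{j+1}).$$

This bound equals $M$ for $j<s$ and $3nL$ for $j=s$. The induction is complete. The number of targets, and hence of null steps, is at most $3nLM^s\le3nML^\nu$. This proves ii).

The centres of the calls form a tree with root $0$, in which an edge from level $j$ to level $j+1$ has length at most $2\theta^j$. All targets therefore lie in $4B$, and i) follows. A traversal of the tree uses each edge twice. Hence the polygonal line from $0$ through the successive targets has length at most

$$4\sum_{j<s}M^{j+1}\theta^j+12nL(M\theta)^s\le8M+12n.$$

Consider the distance from $a$ to the current target, taking $0$ as the initial target. It starts at no more than 4. A change of target increases it by at most the distance between the two targets, and a serious step decreases it by $h_k$. This proves iii).

At the end $W\cap B=\emptyset$, so some null step has removed $x^*$. By (5), its trial point satisfies iv). ■

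LEMMA 2. *Let $d\in\{1,2\}$ and $0<r\le1/4$. Let $T\subset R^d$ be compact and convex, contain a ball of radius $r/2$, and lie in a given ball of radius 3. A compact convex set $Q$ with $Q\subset T\subset Q+rB$ can be found with $O(\ln(1/r))$ tests if $d=1$, and with $O(r^{-1/2})$ tests if $d=2$.*

Proof. For $d=1$, one bisection finds a point of $T$ and two more approximate its ends.

Let $d=2$. We first maintain an ellipse containing $T$, starting with the given disc. In coordinates in which the ellipse is the unit disc, test the four points $(\pm\frac14,0)$ and $(0,\pm\frac14)$. If one is rejected, then after a rotation $T\subset\{x\in B:x_1\le\frac14\}$. This set lies in the ellipse

$$\frac{(6x_1+1)^2}{25}+\frac{4x_2^2}{5}\le1.$$

Indeed, when $x_2^2$ is replaced by $1-x_1^2$, the left side is convex in $x_1$ and equals 1 at $-1$ and at $\frac14$. The new ellipse has area less than $0.94$ times that of the old one. So after $O(\ln(1/r))$ repetitions all four points are accepted. In the coordinates then in use, $\frac16B\subset T\subset B$.

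Keep these coordinates and set $Q=\frac16B$, $G=B$. We preserve $Q\subset T\subset G$ during rounds with $\delta=4,2,1,\frac12,\dots$. In a round, as long as there is a point $p\in G\setminus(1+\delta)Q$, test $p'=p/(1+\delta/2)$. If $p'\in T$, replace $Q$ by the convex hull of $Q$ and $p'$. Otherwise intersect $G$ with the returned halfplane.

Let $h(K,\xi)=\max_{x\in K}\langle\xi,x\rangle$. Suppose that $p'$ is accepted. Take a unit vector $\xi$ with $\langle\xi,p\rangle>(1+\delta)h(Q,\xi)$. Since $h(Q,\xi)\ge\frac16$, the update raises $h(Q,\xi)$ by at least $\delta/(6(2+\delta))\ge\delta/36$.

Suppose instead that $p'$ is rejected, and let $\xi$ be the outer unit normal of the halfplane. Then $\langle\xi,p'\rangle\ge\frac16$, so the update lowers $h(G,\xi)$ by at least $\langle\xi,p-p'\rangle\ge\delta/12$.

If $K\subset K'$ and $h(K',\xi)\ge h(K,\xi)+\Delta$ with $\Delta\le1$, then $(K'+B)\setminus(K+B)$ contains a cap of height $\Delta$ of a unit disc. Such a cap has area at least $\Delta^{3/2}$. Thus each test decreases

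$$\Phi=\operatorname{area}(G+B)-\operatorname{area}(Q+B)\ge0$$

by at least $(\delta/36)^{3/2}$. At the start of a round $G\subset(1+2\delta)Q$, so $\Phi\le4\pi((1+2\delta)^2-1)=O(\delta)$. The round therefore takes $O(\delta^{-1/2})$ tests.

Stop after the first round with $\delta\le r/6$. The total number of tests is $O(r^{-1/2})$. Now $T$ lies in the image of $Q$ under a homothety of ratio $1+\delta$ about a point of $Q$. In the original coordinates $Q$ has diameter at most 6, so there $T\subset Q+rB$. ■

THEOREM 3. *Let $q\in\{1,2\}$. The following estimates hold for all $f\in\mathcal F_q$, all choices of subgradients and all $k$, with constants independent of $f$.*

i) *For any $n$ and any sequence satisfying* (6), *Algorithm 1 gives $f(x^k)-f^*\le C\rho_k^q$.*

ii) *For $n=3$, Algorithm 2 gives $f(x^k)-f^*\le Ck^{-2q}$.*

iii) *For $n\le2$, Algorithm 2 gives $f(x^k)-f^*\le C\lambda^{qk}$ with $\lambda<1$.*

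Proof. i) Since $\rho_k\to0$, the sum of $\rho_k$ over stage $i$ is $\alpha+o(1)$. By the choice of $\alpha$, we have $k_{i+2}\le\exp(k_i^{1/(2\nu)})$ for large $i$. Lemma 1 ii) then bounds the number of null steps in stage $i$ by $O(k_i^{1/2})$. Since $\rho_k\le1/k_i$ in this stage, the sum of $\rho_k$ over these steps is $o(1)$.

If Step 1 were interrupted, the serious steps would therefore have total length $2\Lambda-o(1)$. For large $i$ this contradicts Lemma 1 iii). Hence there is an $i_0$, independent of $f$, such that no stage $i\ge i_0$ is interrupted.

For such $i$, Lemma 1 iv) shows that stage $i+1$ starts with $E(a)\le k_{i+2}^{-2}$. Its indices satisfy $k\le k_{i+2}$. By Lemma 1 i), (4) and (6),

$$E(x^k)\le k_{i+2}^{-2}+h_k\le(1+2\Lambda/\alpha)\rho_k.$$

The finitely many earlier trial points lie in $4B$, where $E\le5$.

ii), iii) We show by induction that $x^*\in G_i$ and $E\le\varepsilon_i$ on $G_i$. This holds for $i=0$, since $\varepsilon_0=2$. Assume it for $i$. Then $B(x^*,r)\subset A\subset3B$.

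The cuts of Step 1 retain $x^*$. If all trial points of that step had $E>r$, then by (5) the cuts would retain all of $B(x^*,r)$, contrary to the stopping rule. Thus $f^*\le\bar f\le f^*+r^q$.

It follows that $E\le2r$ on $T$ and that $T\supset H\cap B(x^*,r)$. The projection of $x^*$ onto $H$ is within $r/2$ of $x^*$, so $T$ contains the ball in $H$ of radius $r/2$ about this projection. Lemma 2 therefore applies. (For $n=1$ we simply take $Q=T=H$.) We obtain $x^*\in Q+2rB$, and $E\le4r=\varepsilon_{i+1}$ on $Q+2rB$. The induction is complete.

All trial points of stage $i$ lie in $A$, where $E\le2\varepsilon_i$. By Grünbaum's theorem, Step 1 uses $O(\ln(1/r))$ of them. Together with Lemma 2, this shows that stage $i$ has $O(2^i)$ trial points for either choice of $\{\varepsilon_i\}$. So a point $x^k$ of stage $i$ satisfies $k=O(2^i)$ and $E(x^k)\le2\varepsilon_i$, which gives both estimates. ■

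## 4. Example

We now construct, for a given method, a function on which a faster rate fails. The method may be randomized: $x^k$ is then a measurable function of the earlier answers and of a random element $\omega$. Runs on different functions use the same $\omega$. The subgradient returned is the one of least norm. Throughout this section $\rho_k>0$ and

$$n\ge4\ \text{ and }\ \sum\rho_k<\infty,\qquad\text{or}\qquad n=3\ \text{ and }\ \rho_k=o(k^{-2}). \tag{8}$$

The idea is as follows. For a long time the answers are consistent with a function that is minimal on a whole $(n-1)$-dimensional ball. Then a slight slope appears, leading towards one of many disjoint caps of that ball. In this cap, at an unknown height, the function starts to rise along a steep wall. A convergent method must meet the wall, and if it first does so at step $k$, then (3) forces $x^k$ to lie within $O(\rho_k)$ of it. The early steps cannot cover the possible walls in all the caps, and the late steps cannot cover them even in one.

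Let $\mathcal C$ be the set of convex 1-Lipschitz functions $\varphi$ with $\varphi(x)\ge|x|$, and write $\varphi^*=\min\varphi$. For $q=1$ put $y_\varphi(x)=x$. For $q=2$ let $y_\varphi(x)$ be the minimizer of $\varphi(y)+|x-y|^2/2$. In both cases set

$$f_\varphi(x)=\varphi(y_\varphi(x))+|x-y_\varphi(x)|^2/2.$$

Thus $f_\varphi=\varphi$ for $q=1$. For $q=2$ it is the Moreau envelope of $\varphi$, which is convex and has a 1-Lipschitz gradient. The functions $f_\varphi$ and $\varphi$ have the same least value and the same minimizers.

By the *run on $\varphi$* we mean the run of the method on $f_\varphi$. In this run we write $y^k=y_\varphi(x^k)$. For $\tau>0$ let

$$\mathcal U(\varphi,\tau)=\{\psi\in\mathcal C:\ \varphi\le\psi\le\max(\varphi,\varphi^*+\tau)\}.$$

We use three elementary properties.

(A) If $\psi=\varphi$ near $y_\varphi(x)$, then $y_\psi=y_\varphi$ and $f_\psi=f_\varphi$ near $x$. Indeed, $y_\varphi$ is continuous, and a local minimum of a convex function is global. In particular, suppose that $\psi\in\mathcal U(\varphi,\tau)$ and that the run on $\varphi$ has $\varphi(y^j)>\varphi^*+\tau$ for all $j<k$. Then the run on $\psi$ has the same $x^1,\dots,x^k$ and $y^1,\dots,y^{k-1}$.

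(B) If $b<\varphi^*+\tau$ and $\chi$ is Lipschitz, then $b+\eta\chi\le\max(\varphi,\varphi^*+\tau)$ for all small $\eta>0$. This holds because $\chi$ is bounded above by a multiple of $1+\varphi$.

(C) If $\psi\in\mathcal U(\varphi,\tau/2)$ and $\tau'\le\tau/2$, then $\mathcal U(\psi,\tau')\subset\mathcal U(\varphi,\tau)$.

Write $x=(u,t)\in R^{n-1}\times R$. Suppose that we are given a closed ball $D\subset R^{n-1}$ and numbers $b$ and $\mu>0$, and put $d(x)=\operatorname{dist}(u,D)$. Call $\varphi\in\mathcal C$ *flat* if its set of minimizers is $D\times I$ for a compact interval $I$ of positive length, and $\varphi=b+2\mu d$ in a neighbourhood of $D\times\operatorname{int}I$.

LEMMA 4. *Let $\varphi_0$ be flat, $\tau,\beta>0$, and let $K\ge0$ be an integer. There is a flat $\varphi\in\mathcal U(\varphi_0,\tau)$ such that, with probability greater than $1-\beta$, none of the points $y^1,\dots,y^K$ of the run on $\varphi$ minimizes $\varphi$.*

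Proof. The case $K=0$ is trivial. Let $\varphi$, with interval $I$, have the property for $K-1$. For a small $\tau'\in(0,\tau]$, the event

$$\varphi(y^j)>b+\tau'\quad\text{for all }j<K$$

still has probability greater than $1-\beta$. Among sufficiently many disjoint closed subintervals of $I$ of positive length, there is one, $J$, for which this remains true after we add the requirement that the last coordinate of $x^K$ lie outside $J$.

Let $I'$ be the middle third of $J$, and set

$$\psi(u,t)=\max\{\varphi(u,t),\ b+\eta\operatorname{dist}(t,I')\}.$$

By (B) we may take $\eta>0$ so small that $\psi\in\mathcal U(\varphi,\tau')$ and $\eta<|J|/3$. Then $\psi$ is flat. It belongs to $\mathcal U(\varphi_0,\tau)$, because $\varphi^*=\varphi_0^*=b$.

On our event, (A) shows that the run on $\psi$ has the same $x^K$ and the same $y^1,\dots,y^{K-1}$, and none of the latter minimizes $\psi$. Suppose that $y=y_\psi(x^K)$ lies in $D\times I'$. Near $y$ the function $\varphi$ does not depend on $t$, so there $\psi$ is $\eta$-Lipschitz in $t$. The vector $x^K-y$ is zero if $q=1$, and is a subgradient of $\psi$ at $y$ if $q=2$. Its last coordinate is therefore at most $\eta$ in absolute value. This puts the last coordinate of $x^K$ in $J$, a contradiction. ■

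LEMMA 5. *Assume* (8). *Let $\varphi\in\mathcal C$ and $\tau,\beta,m>0$. There is a set $\mathcal U(\psi,\tau')\subset\mathcal U(\varphi,\tau)$ such that, for every $\chi\in\mathcal U(\psi,\tau')$, the run on $\chi$ satisfies*

$$\Pr\{f_\chi(x^k)-\chi^*>(m\rho_k)^q\ \text{ for some }k\}>1-3\beta.$$

Proof. *A flat function.* Put $b=\varphi^*+\tau/4$. In the open set $\{\varphi<b\}$ choose a compact cylinder $Z=D\times I$ with nonempty interior, where $D$ is a ball with centre $u_0$ and radius $R\le1$. By (B), choose $\mu\in(0,1/2]$ with

$$b+2\mu\big(1+\operatorname{dist}(\cdot,Z)\big)\le\max(\varphi,\varphi^*+\tau/2). \tag{9}$$

The function $\varphi_0=\max\{\varphi,\ b+2\mu\operatorname{dist}(\cdot,Z)\}$ is flat, and $\varphi_0\ge b+2\mu d$ everywhere. Put

$$\sigma_k=2m\rho_k+2(m\rho_k)^q/\mu=O(\rho_k).$$

*The caps.* For a unit vector $w\in R^{n-1}$ and $0<\delta<R$, let

$$C_w=\{u\in D:\langle w,u-u_0\rangle>R-\delta\}.$$

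Every point of $C_w$ is at distance less than $\sqrt{2R\delta}$ from $u_0+Rw$. Hence caps with $|w-w'|\ge\sqrt{8\delta/R}$ are disjoint. For small $\delta$ we can thus choose $N\ge c_0\delta^{-(n-2)/2}$ vectors $w$ with disjoint caps, where $c_0>0$ does not depend on $\delta$.

If $n\ge4$, then $N\delta\ge c_0$, whereas $\sum_k\min(2\sigma_k,\delta)\to0$ as $\delta\to0$, by dominated convergence. If $n=3$, then $N\delta\ge c_0\sqrt\delta$, whereas the same sum is $o(\sqrt\delta)$. The last claim follows from $\sigma_k=o(k^{-2})$ and the bound $\sum_k\min(\varepsilon k^{-2},\delta)\le2\sqrt{\varepsilon\delta}$. In both cases we can fix $\delta$, and then $K$, so that

$$\sum_k\min(2\sigma_k,\delta)<\beta N\delta,\qquad\sum_{k>K}2\sigma_k<\beta\delta. \tag{10}$$

*The slope and the wall.* By Lemma 4 there are a flat $\varphi_1\in\mathcal U(\varphi_0,2\mu)$ and a number $\tau_1>0$ such that, in the run on $\varphi_1$, the event

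$$\Omega=\{\varphi_1(y^j)>b+\tau_1\ \text{ for all }j\le K\}$$

has probability greater than $1-\beta$. Let $\eta=\min(\mu/2,\tau_1/8)$. For each of the $N$ vectors $w$ and each $s\in(R-\delta,R)$, put $\ell_w(x)=\langle w,u-u_0\rangle$ and

$$S_w=b+\eta(R-\ell_w)+\mu d,\qquad V_{w,s}=b+\eta(R-\ell_w)+\mu(\ell_w-s),$$

$$\varphi_w=\max(\varphi_1,S_w),\qquad\psi_{w,s}=\max(\varphi_w,V_{w,s}).$$

These functions are convex and 1-Lipschitz. Since $|\ell_w|\le1+d$,

$$S_w\le b+2\eta+\tfrac32\mu d,\qquad V_{w,s}\le b+2\eta+\mu+\tfrac32\mu d. \tag{11}$$

By (9) and (11), $\psi_{w,s}\in\mathcal U(\varphi,\tau/2)$.

Put $b_s=b+\eta(R-s)$. Then

$$S_w\ge b_s+\eta(s-\ell_w),\qquad V_{w,s}=b_s+(\mu-\eta)(\ell_w-s). \tag{12}$$

Hence $\psi_{w,s}\ge b_s$. Equality holds at the minimizers of $\varphi_1$ with $u=u_0+sw$, so $\psi_{w,s}^*=b_s$.

On $\Omega$, for $j\le K$, the inequalities $\varphi_1(y^j)>b+\tau_1$ and $\varphi_1\ge b+2\mu d$, together with (11), give

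$$\varphi_1(y^j)>b+\tfrac14\tau_1+\tfrac32\mu d(y^j)\ge S_w(y^j).$$

By (A), on $\Omega$ the runs on all the functions $\varphi_w$ have the same points $y^1,\dots,y^K$.

*Choice of the wall.* Consider the run on $\varphi_w$, which does not depend on $s$. Let $p^k$ be the projection onto $D$ of the $u$-part of $y^k$. Say that $(w,s)$ is *caught* if

$$p^k\in C_w\ \text{ and }\ |\ell_w(x^k)-s|\le\sigma_k\quad\text{for some }k, \tag{13}$$

or if $f_{\varphi_w}(x^k)\to b_s$.

Choose $w$ and $s$ uniformly, independently of each other and of $\omega$, and fix $\omega\in\Omega$. The convergence $f_{\varphi_w}(x^k)\to b_s$ holds for at most one $s$ for each $w$. For $k\le K$, the point $p^k$ does not depend on $w$ and lies in at most one cap. By (10), the probability of being caught is therefore at most

$$\sum_{k\le K}\frac{\min(2\sigma_k,\delta)}{N\delta}+\sum_{k>K}\frac{2\sigma_k}{\delta}<2\beta.$$

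By Fubini's theorem, some pair $(w,s)$ is caught with probability less than $3\beta$ over $\omega$. Fix this pair and write $\psi,V,S,\ell$ without subscripts.

*A large error.* We claim that, if the pair is not caught, then in the run on $\psi$ there is a $k$ with

$$f_\psi(x^k)-\psi^*>(m\rho_k)^q,\qquad\psi(y^j)>\psi^*\quad\text{for all }j<k. \tag{14}$$

In the run on $\varphi_w$, let $l$ be the first index with $V(y^l)\ge\varphi_w(y^l)$, and let $l=\infty$ if there is none. By (A), the runs on $\psi$ and $\varphi_w$ receive the same answers before step $l$. For $j<l$ we have $\psi(y^j)>V(y^j)$ and $\psi(y^j)\ge S(y^j)$. By (12), the first inequality gives $\psi(y^j)>b_s$ when $\ell(y^j)\ge s$, and the second gives it when $\ell(y^j)<s$.

If $l=\infty$, then $f_\psi(x^k)=f_{\varphi_w}(x^k)$ does not tend to $b_s$. Since $\rho_k\to0$, (14) holds for some $k$.

Let $l$ be finite. From $V(y^l)\ge S(y^l)$ we get $\ell(y^l)-s\ge d(y^l)$. Hence $\langle w,p^l-u_0\rangle\ge s$, and so $p^l\in C_w$. Since (13) fails,

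$$|\ell(x^l)-s|>\sigma_l. \tag{15}$$

Put $y'=y_\psi(x^l)$. Then $V(y')\ge\varphi_w(y')$. Otherwise $\varphi_w=\psi$ near $y'$, so (A) gives $y'=y^l$, contrary to the definition of $l$. In particular $V(y')\ge S(y')$, so $\ell(y')\ge s$. By (12),

$$f_\psi(x^l)-\psi^*\ge\frac\mu2\big(\ell(y')-s\big)+\frac12|x^l-y'|^2.$$

Suppose that the left side is at most $(m\rho_l)^q$. Then $0\le\ell(y')-s\le2(m\rho_l)^q/\mu$. Also $|x^l-y'|\le2m\rho_l$, this distance being zero for $q=1$. Together these give $|\ell(x^l)-s|\le\sigma_l$, contrary to (15). So (14) holds with $k=l$.

*Stability.* Consider the event that, for some $k$, the inequalities (14) hold with $\psi^*+\tau'$ in place of $\psi^*$. As $\tau'\downarrow0$, it increases to the event that (14) holds for some $k$. Hence it has probability greater than $1-3\beta$ for some $\tau'\in(0,\tau/2]$.

Let $\chi\in\mathcal U(\psi,\tau')$. On this event the run on $\chi$ has the same point $x^k$, by (A). Moreover $f_\chi\ge f_\psi$ and $\chi^*\le\psi^*+\tau'$, so $f_\chi(x^k)-\chi^*>(m\rho_k)^q$. The inclusion $\mathcal U(\psi,\tau')\subset\mathcal U(\varphi,\tau)$ follows from (C). ■

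THEOREM 6. *Let $q\in\{1,2\}$, and let the dimension and the positive sequence $\{\rho_k\}$ satisfy* (8). *For every deterministic or randomized method there is a function $f\in\mathcal F_q$, with a unique minimizer, such that almost surely*

$$\limsup_{k\to\infty}\frac{f(x^k)-f^*}{\rho_k^q}=\infty.$$

Proof. We construct nested sets $\mathcal U_m=\mathcal U(\varphi^{(m)},\tau_m)$, starting from $\varphi^{(0)}(x)=|x|$ and $\tau_0=1$.

Let $\mathcal U_{m-1}=\mathcal U(\varphi,\tau)$, and let $\bar x$ minimize $\varphi$. By (B), the function

$$\varphi'=\max\{\varphi,\ \varphi^*+\tau/4+\eta|\cdot-\bar x|\}$$

belongs to $\mathcal U(\varphi,\tau/2)$ for a small $\eta>0$. By (C), the set $\mathcal U(\varphi',\min(\tau/2,\eta/m))$ lies in $\mathcal U_{m-1}$. All minimizers of its members lie in $B(\bar x,1/m)$. Apply Lemma 5 to this set, with the present $m$ and $\beta=1/(3m)$, and call the result $\mathcal U_m$.

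The functions $\varphi^{(m)}$ increase and are bounded by $\max(|x|,1)$. Their pointwise limit $\chi$ belongs to every $\mathcal U_m$, since these sets are closed under pointwise limits. Thus $\chi$ has a unique minimizer, and this point lies in $B$ because $\chi(x)\ge|x|$ and $\chi^*\le1$. So $f=f_\chi\in\mathcal F_q$.

By Lemma 5, for every $m$ we have $\sup_k(f(x^k)-f^*)/\rho_k^q>m^q$ with probability greater than $1-1/m$. The supremum is therefore almost surely infinite. Each term is finite, so the upper limit is infinite too. ■

For $n=3$, Theorems 3 and 6 show that the best rate is $k^{-2q}$. For higher dimensions they give the following criterion.

COROLLARY 7. *Let $n\ge4$, $q\in\{1,2\}$, and for large $k$ let*

$$\rho_k=k^{-a_0}(\ln k)^{-a_1}\cdots(\ln_mk)^{-a_m}$$

*with real exponents. A method satisfying* (3) *for every $f\in\mathcal F_q$ exists if and only if $\sum\rho_k=\infty$.*

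Proof. Necessity is Theorem 6. For sufficiency we may assume $m\ge1$. If the series diverges, then either all exponents equal 1, or the first one different from 1 is smaller than 1. Hence $\rho_k\ge\bar\rho_k=1/(k\ln k\cdots\ln_mk)$ for large $k$. Comparison with an integral gives

$$\sum_{k<j\le\exp(k^\gamma)}\bar\rho_j=\ln_m(k^\gamma)-\ln_{m+1}k+o(1)\to\infty.$$

After finitely many terms are changed, $\{\bar\rho_k\}$ satisfies (6), and Theorem 3 i) applies. ■

The criterion is stated for this logarithmic scale. We do not claim that every divergent series gives an attainable rate. We finish with the constrained problem.

COROLLARY 8. *Consider the problems* (2) *in which $f$ and $F$ are convex and 1-Lipschitz, a solution lies in $B$, and a point $\tilde x$ with $F(\tilde x)<0$ is given. Let $v$ be the optimal value. The rates of Theorem 3 for $q=1$ are attainable for the errors*

$$|f(x^k)-v|+F(x^k)_+,$$

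*with constants depending also on $|\tilde x|$ and $F(\tilde x)$. Under* (8), *no method makes these errors $O(\rho_k)$ on all such problems.*

Proof. By the Slater condition there is a multiplier $\lambda^*\ge0$ with $f+\lambda^*F\ge v$ on $R^n$. Evaluating this inequality at $\tilde x$ gives $\lambda^*\le c-1$, where

$$c=1+\frac{|\tilde x|+1}{|F(\tilde x)|}.$$

As in the theory of exact penalties [2], the function $P=f+cF_+$ satisfies $P-v\ge F_+$, and $P=v$ at every solution. Hence $P/(1+c)\in\mathcal F_1$ and

$$|f-v|+F_+\le(c+2)(P-v).$$

It remains to apply Theorem 3 to $P/(1+c)$. The negative assertion follows from Theorem 6 with $F\equiv-1$. ■

## References

[1] Argue C. J., Bubeck S., Cohen M. B., Gupta A., Lee Y. T. A nearly-linear bound for chasing nested convex bodies. *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2019.

[2] Bertsekas D. P. Necessary and sufficient conditions for a penalty method to be exact. *Math. Program.* **9** (1975), 87–99.

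[3] Dudley R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** (1974), 227–236.

[4] Gollapudi S., Guruganesh G., Kollias K., Manurangsi P., Paes Leme R., Schneider J. Contextual recommendations and low-regret cutting-plane algorithms. *Advances in Neural Information Processing Systems* **34** (2021).

[5] Grötschel M., Lovász L., Schrijver A. Geometric Algorithms and Combinatorial Optimization. Berlin, Springer, 1988.

[6] Grünbaum B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10** (1960), 1257–1261.

[7] Gupta A., Guruganesh G., Lin H., Mirrokni V., Paes Leme R., Woodruff D. P. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[8] Guzmán C., Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31** (2015), 1–14.

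[9] Hutchinson S., Alizadeh M. Constrained online convex optimization with Polyak feasibility steps. *Proc. International Conference on Machine Learning*, 2025; arXiv:2502.13112.

[10] John F. Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant. New York, Interscience, 1948, 187–204.

[11] Kiwiel K. C. An exact penalty function algorithm for non-smooth convex constrained minimization problems. *IMA J. Numer. Anal.* **5** (1985), 111–119.

[12] Liu J., Li Y., Wang R., Yang L. F. Uniform last-iterate guarantee for bandits and reinforcement learning. *Advances in Neural Information Processing Systems* **37** (2024).

[13] Mifflin R. An algorithm for constrained optimization with semismooth functions. *Math. Oper. Res.* **2** (1977), 191–207.

[14] Nemirovsky A. S., Yudin D. B. Problem Complexity and Method Efficiency in Optimization. Chichester, Wiley, 1983.

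[15] Nesterov Yu. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* **27** (1983), 372–376.

[16] Nesterov Yu., Shikhman V. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.* **165** (2015), 917–940.

[17] Pham T. Q. An exact penalty function algorithm using the operation of space dilation for constrained optimization with convex functions. *Control and Cybernetics* **16** (1987), No. 2.

[18] Shor N. Z. Minimization Methods for Non-Differentiable Functions. Berlin, Springer, 1985.

[19] Usmanova I., As Y., Kamgarpour M., Krause A. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.

[20] Wolfe P. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* **3** (1975), 145–173.
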